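\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\hl}{\hat{\lambda}_2}
\newcommand{\trs}{^{\intercal}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{A Short Proof of Consistency for Networked Learning\\ with Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the networked estimation method of Hong, Garcia and Eksin, whose main theorem bounds the finite-time error of the weighted average of the local models. We give a short proof that uses one application of It\^o's formula, the polarization identity and the spectral gap of the network. It needs no prior bound on the disagreement between nodes, and it improves the network term by a factor of at least four over the one derived in the original proof. Removing the disagreement bound also closes a gap, since a two-node example shows that this bound is false for heterogeneous nodes. The same example shows that the main theorem must be read with the conventions used in its original proof.
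\end{abstract}

\section{Introduction}

When data streams cannot be pooled, the nodes of a network can each fit a model and pull it toward the models of their neighbors. The purpose of this coupling is to reduce the effect of noise. Hong, Garcia and Eksin \cite{HGE} study such a scheme for linear models, allowing the nodes to have different designs, different data rates and correlated noise. Their main result \cite[Theorem 2]{HGE} concerns the {\em consistency} $U_t$, which is half the squared error of the weighted average model. It says that $\E[U_t]$ falls exponentially fast to a level set by the averaged noise, plus a term that vanishes as the coupling grows.

The argument in \cite{HGE} has three stages. The first is a differential inequality for the {\em regularity} $\bar V_t$, which measures the disagreement between nodes. The second is an inequality for $U_t$ in terms of $\bar V_t$. The third combines the two.

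In Theorem \ref{main}, we replace these stages by a single estimate for $U_t+r\bar V_t$, with a suitable $r\in[0,1)$. At each node, the gradient of this function is, up to the weight of the node, the local error minus a multiple of the local disagreement. By polarization, the local updates then contract the function at the full rate, except for a multiple of $\bar V_t$. The network penalty absorbs that multiple. The theorem of \cite{HGE} follows as Corollary \ref{orig}.

The printed statement in \cite{HGE} departs from its proof in a few places, listed in Remark \ref{conv}. We prove the inequality at which that proof arrives, under the same hypotheses and for all values of the parameters. We also show that the literal printed version is false in general.

Several of the ingredients have earlier sources. A function of the form $U_t+r\bar V_t$, with a different $r$, is used in the last stage of \cite{HGE}. It already appears in the work of Pu and Garcia \cite[Lemma 3]{PG}, where all nodes share one objective and a separate regularity bound is proved first. Vogels, Hendrikx and Jaggi \cite{VHJ} bound a related combination of error and disagreement in discrete time, for a shared objective and under a step-size restriction. Separate recursions for the average and the disagreement are standard for decentralized stochastic gradient methods (see, e.g., \cite{Kol}). The multi-task sequel \cite{HG} bounds the total error of the nodes rather than the error of their average. Finally, neither of our two lemmas is a new tool. Lemma \ref{pol} is the quadratic case of a familiar three-point inequality for cocoercive maps (cf.\ \cite{ZM}), and Lemma \ref{gap} is the usual spectral gap estimate, also used in \cite{PG,HGE}.

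Our contribution is the observation that polarization, applied to the combined function, proves the consistency bound directly (Sections 3.1--3.2). A valid regularity bound then comes as a consequence (Section 3.3). We compare the two proofs in Section 3.4 and give the counterexamples in Section 4. The complete new proof consists of Lemmas \ref{pol} and \ref{gap} and Appendix \ref{pmain}.

\section{Data and Processing Model}

\subsection{Data Model}

The model is that of \cite{HGE}. Node $i\in\{1,\dots,N\}$, where $N\ge2$, receives observations
\[
\mathbf y_{i,k}=\X_i\w^*+\varepsilon_{i,k}+\Lambda_i\xi_k\in\R^m
\]
at rate $\mu_i>0$. Here $\w^*\in\R^p$ is unknown and $\Lambda_i$ is diagonal. The individual noise $\varepsilon_{i,k}$ has covariance $\sigma_i^2I$, and the common noise $\xi_k$ has covariance $I$. Put $\Omega_i=\sigma_i^2I+\Lambda_i^2$. The local generalized least squares loss has Hessian $H_i=\X_i\trs\Omega_i^{-1}\X_i$, and we assume
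\begin{equation}\label{hess}
\kappa I\preceq H_i\preceq\eta I\quad\text{for all } i,\qquad \kappa>0 .
\end{equation}
We write $\mu=\min_i\mu_i$ and $\mu'=\max_i\mu_i$.

\subsection{The Network of Learners}

The nodes form a connected undirected graph with adjacency matrix $(a_{i,j})$. They carry weights $\ha_i>0$, and we set
\[
c=\sum_i\ha_i,\qquad \alpha_i=\ha_i/c,\qquad \ha'=\max_i\ha_i .
\]
Let $\hat L$ be the Laplacian with edge weights $\ha_i\ha_ja_{i,j}$, and let $\hl>0$ be its second smallest eigenvalue. If $\w_i$ denotes the model at node $i$, the gradient of its network penalty is
\[
\nabla\rho_i=\sum_j\ha_ja_{i,j}(\w_i-\w_j).
\]

\subsection{Continuous Time Dynamics}

Let $\gamma,\delta,\beta>0$ be the step size, the penalty parameter and the communication rate. Put $\tau_i=\sigma_i\sqrt{\gamma\mu_i}$ and $\varsigma_i=\sqrt{\gamma\mu_i}$. The analysis in \cite{HGE} is carried out for the diffusion
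\[
d\w_{i,t}=-\big(\mu_iH_i(\w_{i,t}-\w^*)+\delta\beta\nabla\rho_{i,t}\big)dt+S_i\,dB_{i,t}+T_i\,dB_t ,
\]
where $S_i=\tau_i\X_i\trs\Omega_i^{-1}$ and $T_i=\varsigma_i\X_i\trs\Omega_i^{-1}\Lambda_i$. The processes $B_{1,t},\dots,B_{N,t},B_t$ are independent standard Brownian motions in $\R^m$, and the initial models are deterministic.\footnote{The statement of \cite[Theorem 2]{HGE} cites the equation of the jump process that this diffusion approximates, but its proof treats only the diffusion. Our results also concern the diffusion.}

Stack the Brownian motions into one vector $\mathbf B_t$. Let $G_i$ be the block row with $S_i$ in position $i$, $T_i$ in position $N+1$, and zeros elsewhere. The errors $\x_{i,t}=\w_{i,t}-\w^*$ then satisfy
\begin{equation}\label{sde}
d\x_{i,t}=-\bb_{i,t}\,dt+G_i\,d\mathbf B_t,\qquad \bb_{i,t}:=\mu_iH_i\x_{i,t}+\delta\beta\nabla\rho_{i,t}.
\end{equation}

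\section{Convergence Analysis}

Let $\hat\x_t=\sum_i\alpha_i\x_{i,t}$ be the error of the average model and let $\ee_{i,t}=\x_{i,t}-\hat\x_t$, so that $\sum_i\alpha_i\ee_{i,t}=0$. Consistency and regularity are measured by
\[
U_t=\frac12\norm{\hat\x_t}^2,\qquad \bar V_t=\frac12\sum_i\alpha_i\norm{\ee_{i,t}}^2 .
\]
With $\hat G=\sum_i\alpha_iG_i$, the corresponding noise levels are
\begin{equation}\label{consts}
C_2=\frac12\norm{\hat G}_F^2,\qquad C_1=\frac12\sum_i\alpha_i\norm{G_i-\hat G}_F^2 .
\end{equation}
These are the constants $C_1$ and $C_2$ of \cite{HGE} (see Appendix \ref{notation}). We also define
\begin{equation}\label{r}
\Delta=\eta\mu'-\kappa\mu\ge0,\qquad \theta=\frac{\delta\beta\hl}{\ha'}>0,\qquad r=\frac{\Delta}{\Delta+4\theta}.
\end{equation}
The index $t$ is omitted when it plays no role.

\subsection{Preliminaries}

We need one inequality for each of the two parts of the drift.

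\begin{lemma}\label{pol}
For every $i$ and all $\uu,\vv\in\R^p$,
\[
\mu_i\,\uu\trs H_i\vv\ \ge\ \mu\kappa\,\uu\trs\vv-\frac\Delta4\norm{\uu-\vv}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{hess}, the symmetric matrix $D=\mu_iH_i-\mu\kappa I$ satisfies $0\preceq D\preceq\Delta I$. Hence
\[
4\,\uu\trs D\vv=(\uu+\vv)\trs D(\uu+\vv)-(\uu-\vv)\trs D(\uu-\vv)\ge-\Delta\norm{\uu-\vv}^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{gap}
We have $\sum_i\alpha_i\nabla\rho_i=0$ and $\delta\beta\sum_i\alpha_i\ee_i\trs\nabla\rho_i\ge2\theta\bar V$.
\end{lemma}

\begin{proof}
By definition, $\alpha_i\nabla\rho_i=c^{-1}\sum_j\hat L_{i,j}\ee_j$. The columns of $\hat L$ sum to zero, which gives the first claim. Let $\bar\ee=N^{-1}\sum_i\ee_i$. Apply the variational characterization of $\hl$ in each coordinate, and then use $1/c\ge\alpha_i/\ha'$ and $\sum_i\alpha_i\ee_i=0$:
\[
\frac1c\sum_{i,j}\hat L_{i,j}\ee_i\trs\ee_j
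\ge\frac{\hl}{c}\sum_i\norm{\ee_i-\bar\ee}^2
\ge\frac{\hl}{\ha'}\sum_i\alpha_i\norm{\ee_i-\bar\ee}^2
=\frac{\hl}{\ha'}\big(2\bar V+\norm{\bar\ee}^2\big).\qedhere
\]
\end{proof}

\subsection{Consistency}

Our main result holds for arbitrary initial models and every coupling strength.

\begin{theorem}\label{main}
Under the dynamics \eqref{sde}, for all $t\ge0$,
\[
\E[U_t]\le\E[U_t+r\bar V_t]\le e^{-2\mu\kappa t}(U_0+r\bar V_0)+\frac{rC_1+C_2}{2\mu\kappa}\big(1-e^{-2\mu\kappa t}\big).
\]
Moreover, $\lim_{t\to\infty}\E[U_t]$ exists and is at most $(rC_1+C_2)/(2\mu\kappa)$.
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{pmain}.
\end{proof}

In this bound the averaged noise $C_2$ counts in full, while only a fraction $r<1$ of the remaining noise $C_1$ counts. That fraction tends to zero as the coupling $\theta$ grows. Estimating it crudely gives the theorem of Hong, Garcia and Eksin.

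\begin{corollary}[{\cite[Theorem 2]{HGE}}]\label{orig}
Let $\hat\beta=\beta/c$. If all nodes start from the same model, then
\begin{equation}\label{hge}
\E[U_t]\le e^{-2\mu\kappa t}U_0+\frac1{2\mu\kappa}\Big(\frac{\eta\mu'-\kappa\mu}{\delta\hat\beta\hl}\,C_1+C_2\Big)\big(1-e^{-2\mu\kappa t}\big).
\end{equation}
For any initial models,
\begin{equation}\label{hgelim}
\lim_{t\to\infty}\E[U_t]\le\frac1{2\mu\kappa}\Big(\frac{\eta\mu'-\kappa\mu}{\delta\hat\beta\hl}\,C_1+C_2\Big).
\end{equation}
Both bounds also hold with $\beta$ in place of $\hat\beta$ whenever $\ha'\le4$. This includes normalized weights ($c=1$) and the simple average ($\ha_i=1$).
\end{corollary}

\begin{proof}
A common initial model gives $\bar V_0=0$. By \eqref{r},
\[
r\le\frac{\Delta}{4\theta}=\frac{\ha'}{4}\cdot\frac{\Delta}{\delta\beta\hl}=\frac{\max_i\alpha_i}{4}\cdot\frac{\Delta}{\delta\hat\beta\hl}.
\]
Substitute this into Theorem \ref{main}.
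\end{proof}

Thus Theorem \ref{main} divides the coefficient of $C_1$ in \eqref{hge} by at least $4$, and by at least $4N$ when the weights are equal.

\begin{remark}\label{conv}
Inequality \eqref{hge} is exactly the conclusion of the proof in \cite{HGE}. We follow that proof, rather than the main text of \cite{HGE}, on three points. Section \ref{conventions} shows that the bound fails if any one of them is read otherwise.
\begin{enumerate}
\item[(a)] The proof assumes a common initial model. The statement does not mention this.
\item[(b)] The proof uses $\vv\trs H_i\vv\ge\kappa\norm{\vv}^2$, as in \eqref{hess}. The main text displays this inequality too, but then defines $\kappa$ as twice the smallest eigenvalue of the $H_i$.
\item[(c)] The proof ends with $\hat\beta$, while the statement has $\beta$. The two agree when $c=1$. This can always be arranged, because replacing $(\ha_i,\delta)$ by $(\ha_i/c,\,c\delta)$ does not change the process.
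\end{enumerate}
\end{remark}

\subsection{Regularity}

No bound on $\bar V_t$ was needed above. The same two lemmas give one, in which consistency is now an input.

\begin{theorem}\label{reg}
Under the dynamics \eqref{sde},
\begin{equation}\label{regode}
\frac{d}{dt}\E[\bar V_t]\le-2(\mu\kappa+\theta)\E[\bar V_t]+C_1+\frac\Delta2\E[U_t].
\end{equation}
Consequently,
\[
\limsup_{t\to\infty}\E[\bar V_t]\le\frac1{2(\mu\kappa+\theta)}\Big(C_1+\frac{\Delta(rC_1+C_2)}{4\mu\kappa}\Big).
\]
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{preg}.
\end{proof}

The long-run disagreement is therefore $O(1/\delta)$, which confirms the qualitative conclusion of \cite{HGE}.

\subsection{Comparison with the Original Proof}

The proof in \cite{HGE} computes the stochastic differentials of $\norm{\ee_i}^2$, $\bar V$ and $U$, and estimates the drifts of $\bar V$ and $U$ separately. Both drifts contain the cross term
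\[
\sum_i\alpha_i\mu_i\,\ee_i\trs H_i\hat\x .
\]
This term vanishes when the matrices $\mu_iH_i$ are all equal, but not in general. In \cite{HGE} it is removed by taking a minimum or a maximum of the vectors $H_i\hat\x$ over $i$, a step that is not valid. The outcome for $\bar V$ is an inequality like \eqref{regode} without the last term, and Section \ref{regfail} refutes it. Substituting the valid inequality \eqref{regode} into that argument leaves an extra multiple of $U_t$, and so loses the rate $2\mu\kappa$.

In our proof the cross term is never estimated. It is part of the nonnegative square $(\uu+\vv)\trs D(\uu+\vv)$, which Lemma \ref{pol} discards. This is why one drift estimate suffices and why the rate is preserved.

\section{A Two-Node Illustration}

This section justifies our statements about \cite{HGE}. It is not used in the proofs above.

Take $N=2$ with one edge, and $m=p=\gamma=\beta=1$. For $s>0$ and $0<\sigma<1$, let
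\[
\X_1=1,\quad \X_2=-1,\quad \sigma_i=\sigma,\quad \Lambda_i=\sqrt{1-\sigma^2},\quad (\mu_1,\mu_2)=(1,4),
\]
and choose $(\ha_1,\ha_2)=(2s,s)$ and $\delta=1/s$. Then $\Omega_i=H_i=1$, $\mu=\kappa=\eta=1$, $\Delta=3$ and $\hl=4s^2$. In the variables $y=(2\x_1+\x_2)/3$ and $z=(\x_1-\x_2)/3$, we have $U=y^2/2$ and $\bar V=z^2$. Equation \eqref{sde} becomes
\begin{align*}
dy&=(-2y+2z)\,dt+\tfrac{2\sigma}{3}(dB_1-dB_2),\\
dz&=(y-6z)\,dt+\tfrac{\sigma}{3}(dB_1+2\,dB_2)+\sqrt{1-\sigma^2}\,dB .
\end{align*}
The process does not depend on $s$, and $C_1=1-4\sigma^2/9$, $C_2=4\sigma^2/9$. The drift matrix has eigenvalues $-4\pm\sqrt6$, and
\[
\E[y_t]=\varphi_ty_0+2\psi_tz_0,\qquad \E[z_t]=\psi_ty_0+(\varphi_t-4\psi_t)z_0,
\]
where $\psi_t=e^{-4t}\sinh(\sqrt6\,t)/\sqrt6$ and $\varphi_t=e^{-4t}\cosh(\sqrt6\,t)+2\psi_t$. Fix $t>0$. Then $\psi_t>0$ and $\varphi_t>e^{-4t}(\cosh2t+\sinh2t)=e^{-2t}$.

\subsection{Failure of the Separate Regularity Bound}\label{regfail}

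Start both nodes from the same model, so that $z_0=0$. Then $\E[\bar V_t]\ge\psi_t^2y_0^2$, which is unbounded in $y_0$. The finite-time bound of \cite[Theorem 1]{HGE} does not depend on $y_0$. It is therefore false, with either $\beta$ or $\hat\beta$, and so is the differential inequality from which it is obtained.

\subsection{Effects of the Conventions}\label{conventions}

We take the points of Remark \ref{conv} in turn.

(a) If $y_0=0$, then $\E[U_t]\ge2\psi_t^2z_0^2$. The right side of \eqref{hge} does not depend on $z_0$, so \eqref{hge} fails for large $z_0$.

(b) If $z_0=0$, then $\E[U_t]\ge\varphi_t^2U_0$ with $\varphi_t^2>e^{-4t}$. So \eqref{hge} with $\kappa=2$ fails for large $y_0$.

(c) The drift is stable, so $\E[y_t^2]$, $\E[y_tz_t]$ and $\E[z_t^2]$ have limits $P$, $R$ and $Z$. By It\^o's formula,
\[
4P-4R=\frac{8\sigma^2}9,\qquad 8R-P-2Z=-\frac{2\sigma^2}9,\qquad 12Z-2R=1-\frac{4\sigma^2}9 .
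\]
Solving gives $\lim_t\E[U_t]=P/2=1/80+19\sigma^2/180>0.0125$. With $\beta$ in place of $\hat\beta$, the right side of \eqref{hgelim} is at most $3/(8s)+2\sigma^2/9$. For $s=100$ and $\sigma=1/10$ this is less than $0.006$. Hence the version with $\beta$ cannot hold for arbitrary unnormalized weights.

\section{Conclusions}

The consistency theorem for networked learning with correlated data follows from one drift estimate for $U_t+r\bar V_t$. Heterogeneity enters the proof only through the spread $\Delta$, the network only through the gap $\theta$, and the noise only through the two norms in \eqref{consts}. The argument sharpens the network term and allows unequal initial models. It also removes the dependence on a regularity bound that fails for heterogeneous nodes.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Notation}\label{notation}

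In \cite{HGE}, $A_{i,k}$ denotes the Frobenius inner product of $\X_i\trs\Omega_i^{-1}\Lambda_i$ and $\X_k\trs\Omega_k^{-1}\Lambda_k$. Expanding the norms in \eqref{consts} block by block gives
\begin{align*}
\norm{\hat G}_F^2&=\sum_k\alpha_k^2\norm{S_k}_F^2+\sum_{k,j}\alpha_k\alpha_j\varsigma_k\varsigma_jA_{k,j},\\
\norm{G_i-\hat G}_F^2&=(1-2\alpha_i)\norm{S_i}_F^2+\norm{T_i}_F^2-2\sum_k\alpha_k\varsigma_i\varsigma_kA_{i,k}+\norm{\hat G}_F^2 .
\end{align*}
These are the quantities called $2C_2$ and $C_{1,i}$ there, where $C_1=\frac12\sum_i\alpha_iC_{1,i}$.

\subsection{Technical Preliminaries}

Stack the $\x_i$ into a vector $\x$ and the $G_i$ into a matrix $G$. Then \eqref{sde} is a linear equation $d\x_t=-M\x_t\,dt+G\,d\mathbf B_t$ with constant coefficients. Its solution
\begin{equation}\label{ou}
\x_t=e^{-tM}\x_0+\int_0^te^{-(t-s)M}G\,d\mathbf B_s
\end{equation}
has finite second moments that are continuous in $t$. For a quadratic form $Q$, the stochastic integral in It\^o's formula \cite[Theorem 4.2.1]{Oks} therefore has mean zero, and
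\begin{equation}\label{ito}
\frac d{dt}\E[Q(\x_t)]=-\E\Big[\sum_i\nabla_{\x_i}Q(\x_t)\trs\bb_{i,t}\Big]+\sum_kQ(G^{(k)}),
\end{equation}
where $G^{(k)}$ is the $k$-th column of $G$. By \eqref{consts}, the last sum equals $C_2$ for $Q=U$ and $C_1$ for $Q=\bar V$.

\subsection{Proof of Theorem \ref{main}}\label{pmain}

Let $W=U+r\bar V$ and $\uu_i=\hat\x+r\ee_i$. Since $\x_i=\hat\x+\ee_i$ and $\sum_i\alpha_i\ee_i=0$,
\[
\nabla_{\x_i}W=\alpha_i\uu_i,\qquad \sum_i\alpha_i\uu_i\trs\x_i=2W,\qquad \x_i-\uu_i=(1-r)\ee_i .
\]
Apply Lemma \ref{pol} to each pair $(\uu_i,\x_i)$ and Lemma \ref{gap} to the penalty. This gives
\[
\sum_i\alpha_i\uu_i\trs\bb_i\ \ge\ 2\mu\kappa W-\frac\Delta2(1-r)^2\bar V+2r\theta\bar V\ \ge\ 2\mu\kappa W,
\]
because $\Delta(1-r)^2\le\Delta(1-r)=4r\theta$ by \eqref{r}. Hence, by \eqref{ito},
\[
\frac d{dt}\E[W_t]\le-2\mu\kappa\,\E[W_t]+rC_1+C_2 .
\]
Multiplying by $e^{2\mu\kappa t}$ and integrating proves the finite-time bound.

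It remains to see that $\E[U_t]$ has a limit. The mean $\E[\x_t]$ solves \eqref{sde} with $G=0$, so the bound just proved gives $\E[\hat\x_t]\to0$. By \eqref{ou} and the It\^o isometry,
\[
\E\norm{\hat\x_t-\E[\hat\x_t]}^2=\int_0^t\norm{\Pi e^{-sM}G}_F^2\,ds,\qquad\text{where } \Pi\x:=\hat\x .
\]
This is nondecreasing in $t$, and it is bounded by the finite-time estimate. So $\E[U_t]$ converges, and its limit obeys the stated bound. \qed

\subsection{Proof of Theorem \ref{reg}}\label{preg}

We have $\nabla_{\x_i}\bar V=\alpha_i\ee_i$ and $\x_i-\ee_i=\hat\x$. Lemma \ref{pol} for the pairs $(\ee_i,\x_i)$ and Lemma \ref{gap} give
\[
\sum_i\alpha_i\ee_i\trs\bb_i\ge2\mu\kappa\bar V-\frac\Delta2U+2\theta\bar V .
\]
Now \eqref{regode} follows from \eqref{ito}. Integrating \eqref{regode} and using the long-run bound of Theorem \ref{main} gives the second claim. \qed

\begin{thebibliography}{9}

\bibitem{HGE}
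L.~Hong, A.~Garcia, and C.~Eksin, ``Distributed networked learning with correlated data,'' arXiv:1910.12783. Theorem numbers and comments refer to the arXiv text.

\bibitem{PG}
S.~Pu and A.~Garcia, ``A flocking-based approach for distributed stochastic optimization,'' {\em Operations Research}, vol.~66, no.~1, 2018. Numbering as in arXiv:1709.07085.

\bibitem{VHJ}
T.~Vogels, H.~Hendrikx, and M.~Jaggi, ``Beyond spectral gap: The role of the topology in decentralized learning,'' in {\em Advances in Neural Information Processing Systems}, 2022. arXiv:2206.03093.

\bibitem{Kol}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in {\em International Conference on Machine Learning}, 2020.

\bibitem{HG}
L.~Hong and A.~Garcia, ``Distributed networked multi-task learning,'' arXiv:2410.03403, 2024.

\bibitem{ZM}
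D.~L. Zhu and P.~Marcotte, ``Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities,'' {\em SIAM Journal on Optimization}, vol.~6, no.~3, pp.~714--726, 1996.

\bibitem{Oks}
B.~{\O}ksendal, {\em Stochastic Differential Equations: An Introduction with Applications}, 6th ed. Springer, 2003.

\end{thebibliography}

\end{document}
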